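# Optimal Tag Population Tracking under Bounded Churn: A Seed Replay Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RFID reader that monitors a tag population must infer its size from idle and occupied slots while tags come and go. For about $n$ tags, the extended Kalman filter of Yu and Chen has a mean square error guarantee of $O(n)$, provided that it starts near the truth and the size moves by $O(\sqrt n)$ every $n$ slots. We determine the best possible error when there are at most $n$ tags and at most $r\Delta+b$ arrivals and departures in any $\Delta$ slots, for $1/n\le r\le n$ and $1+\ln(nr)\le b\le2\sqrt{nr}$. Assuming known $n$ and $r$, ideal hashing, and tag movements independent of the reader's randomness, the minimax mean square error is
$$\Theta\big(nr\ln^2(2+n\min\{r,1/r\})\big).$$
For $r\ge n^{-1/2}$ it is attained by a non-adaptive framed ALOHA protocol that replays seeds at geometrically spaced lags. For smaller $r$ we add adaptive subset queries. The lower bound holds for every adaptive reader, even with collision detection. Readers that use only the outcomes of freshly seeded frames of at most $2n$ slots have minimax error $\Theta((n^2r)^{2/3})$. Replay therefore raises the churn compatible with error $O(n)$ from order $\sqrt n$ to order $n/\ln^2n$ per $n$ slots, and no protocol does better. Under a known bound on relative churn, a variant is stable from every initial estimate and needs no size bound.

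## I. Introduction

### A. Context and Motivation

Inventory control and logistics need a running count of the tags covered by an RFID reader. Reading every identifier is slow, so the count is usually inferred from the idle slots of framed ALOHA. When the population moves, a long average is out of date and a short one is noisy.

Yu and Chen [1] handle this trade-off with an extended Kalman filter (EKF), using a new hash seed in every frame. For about $n$ tags, their Theorems 1 and 2 and the accompanying analysis give a limiting mean square error of $O(n)$. They use a Gaussian measurement model, with the population fixed during each frame of about $n$ slots. The initial error must be less than a third of the initial estimate, and the $O(n)$ bound requires the net change per frame to have second moment $O(n)$.

This leaves open how accurately a moving population can be tracked, and whether a better filter is enough to reach the limit.

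### B. Summary of Contributions

We answer both questions when the churn, meaning arrivals plus departures, has rate at most $r$ per slot. The model and parameter range are those of the abstract, stated fully in Sec. IV.

- **The optimal error.** Theorem 1 determines the minimax mean square error up to absolute constants, including its squared logarithm.
- **A finite-time guarantee.** Theorem 2 bounds the error of our estimator for the exact slot distribution, with tags moving during frames. It needs an upper bound on the size but no initial estimate.
- **The limit of fresh seeds.** Theorem 3 shows that no processing of the outcomes of fresh frames of at most $2n$ slots beats order $(n^2r)^{2/3}$. At $\sqrt n$ changes per $n$ slots this is order $n$, while our error is of order $\sqrt n\ln^2n$.
- **Global stability.** Under a known relative churn rate $\gamma\le10^{-3}$ and a nonempty population, Theorem 4 gives relative mean square error $O(\gamma\ln^2(1/\gamma))$ from any initial estimate.

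The gain in accuracy uses a bound on churn, whereas [1] restricts only the net change. The two agree for one-way traffic. If only the net change and the size are bounded, Theorem 2 still gives the $O(n)$ order of [1].

## II. Related Work

### A. Estimation for Static RFID Systems

Kodialam and Nandagopal [2] estimate a fixed population from slot counts. Zheng and Li [3] use single-slot frames. Chen, Zhou and Yu [4] prove nearly matching upper and lower bounds for static counting, and Bshouty et al. [5] treat the related problem of estimating the number of defectives by adaptive group tests. These results assume that the set does not change during the measurements.

### B. Estimation for Dynamic Systems

The closest tracking guarantee is that of [1]. Xiao et al. [6], [7] compare scans of a tag set to estimate the arrivals and departures between them. We take the idea of comparing two frames with the same seed from [6]. Revisiting a sample to measure change is also classical in survey design [8].

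Adding difference estimates over geometric scales underlies multilevel Monte Carlo [9] and the difference estimators of Woodruff and Zhou [10]. Our upper bound uses this principle. In [10] the algorithm sees every update and the cost is memory. Here updates are hidden, and all scales compete for one observation per slot. The exponent $2/3$ of Theorem 3 is familiar from tracking with independent noise, for example in [11], [12].

To our knowledge, neither the rate of Theorem 1 nor its lower bound over adaptive readers was previously known.

## III. Technical Preliminaries

We write $\|X\|=(E[X^2])^{1/2}$. The letters $c,C$ and all constants in asymptotic notation are absolute and positive. We do not optimise them.

**Table I. Main notations**

| Symbol | Meaning |
|---|---|
| $S_t$, $z_t$ | Set and number of tags present in slot $t$ |
| $\hat z_t$, $e_t$ | Estimate made before slot $t$, and error $z_t-\hat z_t$ |
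| $n$, $r$, $b$ | Size bound, churn rate, burst allowance |
| $K$ | $n\min\{r,1/r\}$ |
| $L$, $J$ | Frame length, number of lags |
| $\tau=2JL$, $T=2^J\tau$ | Cycle length, memory of the estimator |

### A. Variance and Concentration

Let $F$ be a function of independent variables $X_1,\dots,X_m$. We use two inequalities from [13].

- **Efron–Stein.** If $F_u$ does not depend on $X_u$, then $\operatorname{Var}F\le\sum_uE(F-F_u)^2$.
- **Bounded differences.** If changing one variable changes $F$ by at most 1, then $P(F\ge EF+x)\le e^{-2x^2/m}$ for $x>0$.

We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x>0$ with probability at most $1/x$.

### B. Testing Two Hypotheses

We use the chain rule and data processing for the divergence $\mathrm{KL}$, and the two-point method [14]. For laws $P,P'$ and any event $\mathcal E$,
$$P(\mathcal E)+P'(\mathcal E^c)\ge1-\mathrm{TV}(P,P'),\qquad \mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}.\tag{1}$$

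**Lemma 1.** For $\alpha>0$ and $\beta\ge0$,
$$\mathrm{KL}\big(\mathrm{Ber}(e^{-\alpha})\,\|\,\mathrm{Ber}(e^{-\alpha-\beta})\big)\le\frac{\beta^2}{2\alpha}.$$

*Proof.* These are the laws of the indicator that a Poisson variable of mean $\alpha$, respectively $\alpha+\beta$, is zero. The divergence between the Poisson laws is $\beta-\alpha\ln(1+\beta/\alpha)\le\beta^2/(2\alpha)$. ∎

## IV. System Model and Problem Formulation

### A. System Model

Identifiers belong to a finite set $\mathcal U$. In slot $t=1,2,\dots$ the tags present form a set $S_t\subseteq\mathcal U$ of size $z_t$. The trajectory $S=(S_t)$ is independent of the reader's randomness.

A *protocol* chooses a set $A_t\subseteq\mathcal U$ from its past observations and its randomness. The tags in $A_t\cap S_t$ reply, and the reader learns whether the slot is idle or occupied. Hash values are ideal, that is, independent across identifiers and seeds. Each query costs one slot. As with the prior estimate in [1], $\hat z_t$ uses only slots before $t$.

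### B. Tag Population Estimation Problem

Write $\chi(s,t)=\sum_{u=s+1}^t|S_u\triangle S_{u-1}|$ for the churn between slots $s$ and $t$.

**Definition 1 (Bounded churn).** The class $\mathcal D(n,r,b)$ consists of the trajectories with $z_t\le n$ and $\chi(s,t)\le r(t-s)+b$ for all $s\le t$. Its minimax error is
$$\mathcal R=\inf_{\text{protocols}}\ \limsup_{t\to\infty}\ \sup_{S\in\mathcal D(n,r,b)}E[e_t^2].$$

For this class we assume that the parameters are known, that $n$ is an integer, and that
$$2\le n\le|\mathcal U|,\qquad 1/n\le r\le n,\qquad 1+\ln(nr)\le b\le2\sqrt{nr}.\tag{2}$$

**Definition 2 (Fresh-seed protocol).** Such a protocol uses consecutive frames of at most $2n$ slots. At the start of a frame it chooses a length $L$ and probabilities $q_1,\dots,q_L$ with sum at most 1. Each identifier, independently of the others and of the past, selects slot $i$ with probability $q_i$ and is otherwise silent. Choices and estimates may depend arbitrarily on past slot outcomes and private coins, but not on the hash values themselves. We write $\mathcal R_{\rm fresh}$ for the minimax error over these protocols.

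The algorithms of [1], with frame length capped at $2n$, are fresh-seed protocols for every choice of gains and change detector.

## V. Tag Population Estimation: Known Size Bound

### A. Measurement Model

In a frame of length $L\le n$, the seed assigns an identifier to each one of the $L$ slots with probability $1/n$, and otherwise to no slot. This is framed ALOHA with persistence probability $L/n$. A longer frame is a concatenation of independently hashed blocks of at most $n$ slots.

A slot with $z$ tags present is idle with probability $p(z)=(1-1/n)^z$. Let $g$ be the map that clips its argument to $[p(n),1]$ and then applies $p^{-1}$. Since $p(n)\ge1/4$ and $-\ln(1-1/n)\ge1/n$,
$$|p(z)-p(z')|\le|z-z'|/n,\qquad |g(x)-g(x')|\le4n|x-x'|\tag{3}$$
for nonnegative integers $z,z'$ and real $x,x'$.

**Lemma 2.** Fix sets $B_1,\dots,B_L$ and $B'_1,\dots,B'_L$. Let $y$ be the fraction of idle slots in a frame whose $i$th slot has population $B_i$. Define $y'$ from the $B'_i$ with the same seed. Then
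$$E[y]=\frac1L\sum_ip(|B_i|),\qquad \operatorname{Var}y\le\frac1L,\qquad \operatorname{Var}(y'-y)\le\frac2{nL^2}\sum_i|B_i\triangle B'_i|.$$

*Proof.* The mean is immediate. Variances add over blocks, so assume $L\le n$. We apply Efron–Stein to the hash values, with $F_u$ the value of $F$ when identifier $u$ is silenced.

For $F=Ly$, the sum $\sum_u(F-F_u)^2$ is the number of singleton slots, which is at most $L$.

For $F=L(y'-y)$, silencing $u$ affects only its own slot. Both idle indicators of that slot can only increase, so $|F-F_u|\le1$. In slot $i$ at most two identifiers have any effect, namely a sole replier from $B_i$ and a sole replier from $B'_i$. None has an effect if the two sets of repliers coincide. They differ with probability at most $|B_i\triangle B'_i|/n$. Summing over $i$ gives the result. ∎

### B. Tag Population Estimation Algorithm

A long average of fresh frames has little noise but lags behind the population. We remove the lag with replayed frames, whose differences have small variance by Lemma 2.

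**Algorithm 1: Multiscale replay**

*Input:* integers $n\ge2$ and $J,L\ge1$. Set $\tau=2JL$ and $T=2^J\tau$.

Cycle $k=1,2,\dots$ occupies slots $(k-1)\tau+1,\dots,k\tau$. For each $j=0,\dots,J-1$ it runs two frames of length $L$:

1. Replay the seed $Rs_{j,k-2^j}$, observe the idle fraction $y'_{j,k}$, and set $\delta_{j,k}=y'_{j,k}-y_{j,k-2^j}$. Leave this frame unused if $k\le2^j$.
2. Draw a fresh seed $Rs_{j,k}$ and observe the idle fraction $y_{j,k}$.

At the end of cycle $k\ge2^J$, compute
$$\hat x_k=\frac1{J2^J}\sum_{j=0}^{J-1}\sum_{i=0}^{2^J-1}y_{j,k-i}\;+\;\sum_{j=0}^{J-1}2^{-j-1}\sum_{i=0}^{2^j-1}\delta_{j,k-i}.\tag{4}$$

*Output:* $\hat z_t=g(\hat x_k)$ for $k\tau<t\le(k+1)\tau$. Earlier outputs are 0.

The *standard tuning* for a parameter $\gamma\in(0,1]$ is
$$J=\big\lceil\tfrac12\log_2(2/\gamma)\big\rceil,\qquad L=\big\lceil1/(2J\sqrt\gamma)\big\rceil.$$
Since $2J\le2^J$ and $\gamma^{-1/2}\le2^J\le3\gamma^{-1/2}$, it satisfies
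$$\gamma^{-1/2}\le\tau\le4\gamma^{-1/2},\qquad 1/\gamma\le T\le12/\gamma.\tag{5}$$

### C. Very Slow Churn: Roster Correction

When $r<n^{-1/2}$, the reader can afford to maintain an approximate list $Q$ of the tags. We use this list to reduce the noise in the first term of (4).

**Algorithm 2: Replay with a roster**

Hash identifiers once to fingerprints of $\ell=\lceil4\log_2n\rceil$ bits, and use fingerprints as identifiers from then on. Start with $Q=\emptyset$.

*Odd slots* are grouped into sweeps of $3n$ queries, each spanning $6n$ slots.

1. In the first $2n$ queries, poll the members of $Q$ individually and delete the silent ones.
2. In the remaining queries, run $M=\lfloor n/(\ell+1)\rfloor$ binary searches. Starting from the empty prefix, query the fingerprints outside $Q$ that extend the prefix by 0. Append 0 if the slot is occupied and 1 otherwise. Poll the resulting fingerprint, and add it to $Q$ if it replies.

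*Even slots* run Algorithm 1 with $J=\lceil\frac12\log_2(2K)\rceil$ and $L=\lceil n/(2J\sqrt K)\rceil$. In the first term of (4) only, replace each idle fraction $y$ by
$$y-y^Q+p(|Q|).$$
Here $Q$ is the roster at the end of the latest completed sweep, and $y^Q$ is the idle fraction that $Q$ would produce with the seed of $y$. The reader computes $y^Q$ without using slots.

*Output:* before each slot, the estimate for the next even slot (the slot itself, if it is even).

## VI. Tag Population Estimation: Unknown Size

Without a size bound, the reader must choose $n$ itself. We use a multiplicative feedback rule of the kind studied for ALOHA control by Hajek and van Loon [15].

**Algorithm 3: Self-scaling replay**

*Input:* $0<\gamma\le10^{-3}$ and any $\hat z_0>0$. Take $J,L,\tau,T$ from the standard tuning for $200\gamma$. Set $\eta=1/\ln(1/\gamma)$ and $a_1=\ln\hat z_0$.

1. In slot $3i$, each tag replies independently with probability $1-\exp(-e^{-a_i})$. Set $a_{i+1}=a_i-\eta$ if the slot is idle, and $a_{i+1}=a_i+\eta$ otherwise.
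2. For each $m\ge0$, run a copy of Algorithm 1 with new seeds and $n=1+\lceil e^{a_{mT+1}+4}\rceil$. It uses the slots in $(3mT,3(m+2)T]$ that are congruent to $1+(m\bmod2)$ modulo 3.

*Output:* for $3(m+1)T<t\le3(m+2)T$, the latest estimate of copy $m$. Earlier outputs are $\hat z_0$.

## VII. Performance Analysis

Our main result is the following.

**Theorem 1.** Under (2), with $K=n\min\{r,1/r\}$,
$$c\,nr\ln^2(2+K)\le\mathcal R\le C\,nr\ln^2(2+K).$$
For $r\ge n^{-1/2}$, Algorithm 1 with the standard tuning for $r/n$ meets the upper bound at every $t>12n/r$. The lower bound holds even if tags only depart, the reader knows the initial set, and it can detect collisions and read the identifier in a singleton slot.

We prove the upper bound in Sec. VII-A and the lower bound in Sec. VII-B.

### A. Accuracy with a Known Size Bound

**Theorem 2.** Run Algorithm 1 on a possibly random trajectory independent of the seeds. Let $t>T$ and $z_t\le n$. Suppose that
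$$E|S_s\triangle S_{s'}|\le w,\qquad\|z_s-z_{s'}\|\le v$$
for all $s,s'\le t$ with $|s-s'|\le\tau$. Then
$$\|e_t\|\le4\Big(n\sqrt{2/T}+J\sqrt{nw/\tau}+(J+2)v\Big).\tag{6}$$

**Remark.** If all sizes are at most $n$, then $w=2n$ is always valid. Taking $J=1$ and $L=n$ gives $\|e_t\|\le7\sqrt n+12v$ for $t>4n$. Thus a net change $v=O(\sqrt n)$ gives mean square error $O(n)$, as in [1], whatever the churn.

*Proof of Theorem 2.* Let $k\tau<t\le(k+1)\tau$, and put $x_m=p(z_{m\tau})$.

**Computing the bias.** The averages $\bar x_j=2^{-j}\sum_{i<2^j}x_{k-i}$ satisfy $\bar x_0=x_k$ and
$$\bar x_j-\bar x_{j+1}=2^{-j-1}\sum_{i<2^j}(x_{k-i}-x_{k-i-2^j}).$$
Hence (4) becomes exactly $x_k$ if every idle fraction observed in cycle $m$ is replaced by $x_m$, for each $m$.

By Lemma 2 and (3), the conditional mean of such a fraction given $S$ is within $v/n$ of $x_m$ in norm. The absolute weights of the idle fractions in (4) sum to at most $J+1$. Also $\|x_k-p(z_t)\|\le v/n$. Therefore
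$$\big\|E[\hat x_k\mid S]-p(z_t)\big\|\le(J+2)v/n.$$

**Bounding the noise.** Given $S$, the first term of (4) averages $J2^J$ independent fractions. Its variance is at most $1/(J2^JL)=2/T$.

Corresponding slots of the two frames in $\delta_{j,m}$ are $2^j\tau-L$ apart. By the triangle inequality, their populations have expected symmetric difference at most $2^jw$. Lemma 2 gives
$$E\operatorname{Var}(\delta_{j,m}\mid S)\le\frac{2^{j+1}w}{nL}.$$
Distinct differences use distinct seeds, so they are independent given $S$. The expected conditional variance of the second term of (4) is thus at most
$$\sum_{j=0}^{J-1}2^{-2j-2}\cdot2^j\cdot\frac{2^{j+1}w}{nL}=\frac{J^2w}{n\tau}.$$

Add the bias and the two noise terms by Minkowski's inequality. Since $g(p(z_t))=z_t$, (3) yields (6). ∎

For very slow churn we also need to control the roster.

**Lemma 3.** Assume (2), $r<n^{-1/2}$, and that $n$ exceeds a sufficiently large absolute constant. Suppose the trajectory of fingerprints lies in $\mathcal D(n,r,b)$. Then, from the $n$th sweep on, the roster at the end of each sweep differs from the current fingerprint set in at most $16K$ elements.

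*Proof.* Here $1\le K=nr<\sqrt n$. A sweep contains at most $6nr+b\le W:=8K$ changes. For large $n$ we have $W\le n$ and $M>3W$. Write $S$ for the current fingerprint set.

At the end of a sweep, every member of $Q$ has answered a poll during that sweep. So $|Q\setminus S|\le W$ and $|Q|\le2n$, and the next polling phase fits into its slots.

The number $m=|S\setminus Q|$ increases only through arrivals. If it vanishes during a sweep, it ends at most $W$. Otherwise every search during which the population is unchanged finds a missing fingerprint. There are at least $M-W$ such searches, so $m$ falls by at least $M-2W>W$ over the sweep.

Thus $m_{\rm end}\le\max\{W,m_{\rm start}-W\}$. Initially $m\le n$, so $m_{\rm end}\le W$ from the $n$th sweep on. ∎

*Proof of the upper bound in Theorem 1.*

*Case 1: $r\ge n^{-1/2}$.* Use the standard tuning for $\gamma=r/n$, and take $w=v=r\tau+b$. By (2) and (5),
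$$n^2/T\le nr,\qquad nw/\tau\le3nr,\qquad v\le6\sqrt{nr}.$$
Theorem 2 gives $E[e_t^2]=O(nrJ^2)$ for $t>12n/r$. If $r\ge1$, then $n/r=K$. Otherwise $n/r\le n^{3/2}\le K^3$. In both cases $J=O(\ln(2+K))$.

*Case 2: $r<n^{-1/2}$.* For bounded $n$, the output 0 suffices. For large $n$, use Algorithm 2.

Taking images under a map increases neither sizes nor symmetric differences, so the fingerprint trajectory lies in $\mathcal D(n,r,b)$. Two members of $S_t$ share a fingerprint with probability at most $n^{-2}$. Counting fingerprints instead of tags therefore adds at most 1 to $\|e_t\|$.

Now fix the fingerprints. The roster is then deterministic, so the correction leaves the mean of (4) unchanged. As in (5), the parameters satisfy
$$n/\sqrt K\le\tau\le4n/\sqrt K,\qquad n\le T\le12n.$$
Every slot used in (4) lies within $O(n)$ slots of the end of the latest sweep. For large $t$, Lemma 3 and the churn bound show that its population differs from $Q$ in $O(K)$ elements. By Lemma 2, the corrected first term has variance $O(K/(nT))=O(K/n^2)$.

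The rest of the proof of Theorem 2 applies to the even slots with $w=v=2r\tau+b\le10\sqrt K$. It gives $\|e_t\|=O(J\sqrt K)$. Odd $t$ adds at most $r+b=O(\sqrt K)$. Since $K=nr$ and $J=O(\ln(2+K))$, the bound follows. ∎

### B. Lower Bound for All Protocols

We hide a surge of departures just before an unknown slot $\theta$. Its intensity decays harmonically into the past, so its total size carries a logarithm. The key point is that one observation of a tag gives only a bounded amount of information when summed over all $\theta$, however long the reader waited before making it.

**Construction.** Put
$$\gamma=r/n,\quad H=\lfloor\min\{n,n/r\}\rfloor,\quad h=\gamma^{-1/2},\quad\mu=\gamma/8,\quad\varepsilon=\sqrt\gamma/24.$$
Then $h\ge1$, $\gamma H\le1$ and $H/h\ge\sqrt K/2$.

Keep a known set of $n$ tags present up to an arbitrarily late slot, and relabel that slot 0. For $1\le u\le2H$, each tag present in slot $u-1$ independently survives to slot $u$ with probability $e^{-\mu_u}$. Nothing changes afterwards.

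Under the law $P_0$, let $\mu_u=\mu$. Under $P_\theta$, for $\theta\in\{H+1,\dots,2H\}$, let
$$\mu_u=\mu+\frac{\varepsilon}{\theta-u+h}\,\mathbf 1\{\theta-H<u\le\theta\}.$$
In all cases $\mu_u\le\gamma/4$.

**Lemma 4.** For every protocol, including those with the extra feedback in Theorem 1, there is a $\theta$ such that the laws of $\hat z_\theta$ under $P_0$ and $P_\theta$ are at total variation distance at most $1/4$.

*Proof.* Strengthen the feedback as follows. In slot $t\ge1$, go through the original tags in $A_t$ that are not known to have left, in a fixed order. *Examine* each one by revealing whether it is present, and stop once two are found present. This determines whether the slot is idle, a singleton or a collision, and identifies a singleton. Include the reader's randomness in the record.

Suppose a tag examined in slot $t$ was last known to be present in slot $t-\Delta$, which is slot 0 for a first examination. Given the reader's randomness, any record is an intersection of events about individual departure times. These times are independent. The conditional probability that the tag is present is therefore
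$$\exp\Big(-\sum_{u=t-\Delta+1}^t\mu_u\Big).$$

Under $P_0$ this is at least $e^{-1/4}>3/4$. Each slot has at most two positive examinations, so it has at most $8/3$ examinations on average. The expected total over the $2H$ slots is at most $16H/3$.

For $\theta>t$, the exponent under $P_\theta$ exceeds $\mu\Delta$ by at most
$$\varepsilon\sum_{j=0}^{\Delta-1}\frac1{\theta-t+j+h}\le\varepsilon\ln\Big(1+\frac\Delta{\theta-t}\Big).$$
By Lemma 1, the conditional divergences of this examination, summed over all $\theta>t$, total at most
$$\frac{\varepsilon^2}{2\mu\Delta}\sum_{i\ge1}\ln^2\Big(1+\frac\Delta i\Big)\le\frac{\varepsilon^2}{2\mu}\int_0^\infty\ln^2\Big(1+\frac1x\Big)dx=\frac1{144}\cdot\frac{\pi^2}3.\tag{7}$$
Here the integral equals $\int_0^\infty2y/(e^y-1)\,dy=\pi^2/3$. The bound (7) does not depend on $\Delta$.

Let $D_\theta$ be $\mathrm{KL}(P_0\|P_\theta)$ for the record before slot $\theta$. The chain rule expresses every $D_\theta$ as an expectation under the same law $P_0$. We may therefore sum over $\theta$ inside that expectation, obtaining
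$$\frac1H\sum_\theta D_\theta\le\frac{16}3\cdot\frac{\pi^2}{432}=\frac{\pi^2}{81}<\frac18.$$
Some $D_\theta$ is below $1/8$, and (1) finishes the proof. ∎

**Lemma 5.** Under each of these laws, $S\in\mathcal D(n,r,b)$ with probability at least $1-3/K$.

*Proof.* Given the past, the number $X$ of departures in a slot is binomial with mean at most $r/4$. Its conditional exponential moment satisfies $E[e^{2X}]\le e^{(e^2-1)r/4}\le e^{2r}$.

For fixed $s$, the process $\exp(2\chi(s,t)-2r(t-s))$ is thus a supermartingale in $t$. By Ville's inequality and (2),
$$P\big(\exists t\ge s:\ \chi(s,t)>r(t-s)+b-1\big)\le e^{-2(b-1)}\le(nr)^{-2}\le K^{-2}.$$

Take a union bound over the multiples $s$ of $\lceil1/r\rceil$ in $[0,2H)$. There are at most $2H\min\{1,r\}+1\le3K$ of them. Rounding any other $s\in[0,2H)$ down to such a multiple increases $r(t-s)$ by less than 1. Since nothing changes outside slots $1,\dots,2H$, this covers all intervals. ∎

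*Proof of the lower bound in Theorem 1.* Choose $\theta$ by Lemma 4, and put $\Sigma=\sum_{i=0}^{H-1}1/(i+h)$. Then
$$\Sigma\ge\ln(1+\sqrt K/2),\qquad\varepsilon\Sigma\le\varepsilon H/h\le1/24.$$
The mean of $z_\theta$ is smaller under $P_\theta$ than under $P_0$ by
$$G=ne^{-\mu\theta}(1-e^{-\varepsilon\Sigma})\ge\frac{n\varepsilon\Sigma}2=\frac{\sqrt{nr}\,\Sigma}{48}.$$

Under either law $z_\theta$ is binomial, with variance at most $2Hr/4\le nr/2$. By Chebyshev's inequality it lies within $G/4$ of its mean, except with probability $O(\Sigma^{-2})$.

By Lemma 4 and (1), under one of the two laws $\hat z_\theta$ falls on the wrong side of the midpoint of the two means with probability at least $3/8$. Let $K_0$ be a large absolute constant, and suppose $K\ge K_0$. With Lemma 5, we find that under this law
$$P\big(S\in\mathcal D(n,r,b),\ |e_\theta|\ge G/4\big)\ge\frac38-O(\Sigma^{-2})-\frac3K\ge\frac14.$$
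Hence some fixed trajectory in the class has
$$E[e_\theta^2]\ge G^2/64\ge c\,nr\ln^2(2+K).$$
Slot 0 was arbitrarily late, so the bound holds for the limit superior.

If $K<K_0$, compare a constant population of $n$ tags with one that loses $\lceil r\rceil$ tags at slot $t$. Both are admissible, and they give the same observations before $t$. One of them has
$$E[e_t^2]\ge\lceil r\rceil^2/4\ge nr/(4K).\tag{8}$$
This is the required bound for bounded $K$. ∎

### C. Fresh-Seed Protocols

**Theorem 3.** Under (2), $\mathcal R_{\rm fresh}=\Theta\big((n^2r)^{2/3}\big)$.

*Proof.* **Upper bound.** Use single-slot frames with reply probability $1/n$, and apply $g$ to the idle fraction of the last $H'=\lceil(n/r)^{2/3}\rceil$ slots. By (3),
$$\|e_t\|\le4\big(n/\sqrt{H'}+rH'+b\big)=O\big((n^2r)^{1/3}\big).$$

**Lower bound.** Bounded $n$ is covered by (8), so let $n$ be large. Put
$$z=\lceil n/2\rceil,\qquad H=\lceil(n/r)^{2/3}/20\rceil,\qquad d=\lfloor(n^2r)^{1/3}/20\rfloor.$$
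Fix $t>H$. Trajectory 0 is a constant *core* of $z$ tags. Trajectory 1 has the same core, and extra tags arrive so that $\min\{d,\lfloor r(s-t+H)_+\rfloor\}$ of them are present in slot $s$. Both are admissible. Since $rH\ge d$, their sizes in slot $t$ differ by $d$.

Slots in a frame are dependent, so we again strengthen the feedback. In each frame, give every identifier a uniform position in $[0,1)$, and represent the slots by disjoint intervals of lengths $q_i$. In each slot, reveal the smallest position in its interval held by a present tag, if there is one, but not the tag's identity. Call that tag *found*. Call the part of the interval before it *scanned*, or the whole interval if the slot is idle.

At the start of a slot, suppose that $N<z$ tags have been found and a length $\sigma$ has been scanned in the current frame. Condition also on the identities of the found tags. The unfound tags then have independent positions, each uniform outside the region scanned while it was present.

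Consider the hazard rate of the next revealed position at offset $x$ in the new interval. An unfound core tag contributes $1/(1-\sigma-x)$, and an unfound extra tag contributes at most this. Under trajectory 1, at least $z-N$ core tags and at most $z+d-N$ present tags are unfound. The two hazard rates therefore satisfy
$$\lambda_0(x)=\frac{z-N}{1-\sigma-x},\qquad1\le\rho(x):=\frac{\lambda_1(x)}{\lambda_0(x)}\le1+\frac d{z-N}.$$
The hazard of a mixture is a weighted average of the component hazards, so these bounds persist without conditioning on identities. The conditional divergence of this slot, including the idle outcome, is
$$\int_0^{q_i}\lambda_0(x)e^{-\int_0^x\lambda_0}\big(\rho(x)-1-\ln\rho(x)\big)\,dx\le\frac{d^2}{2(z-N)^2}.$$

Before $t$, the trajectories can differ only in the $H-1$ slots of $(t-H,t)$. Truncate the record at the first of these slots that starts with $N>0.95z$. The truncated records have divergence at most $200(H-1)d^2/z^2\le1/10$.

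It remains to bound the probability of truncation under trajectory 0. By concavity and the Bonferroni inequalities, the expected number of occupied slots in any frame is at most
$$2n\Big(1-\Big(1-\frac1{2n}\Big)^z\Big)\le z-\frac{\binom z2}{2n}+\frac{\binom z3}{4n^2}\le0.9z$$
for large $n$. By bounded differences, this number exceeds $0.95z$ with conditional probability at most $e^{-z/200}$. A frame meeting $(t-H,t)$ has at most $H+2n$ possible starting slots, and $H\le n^{4/3}+1$. So truncation has probability $o(1)$.

Couple the truncated records optimally. If they agree and no truncation occurs, the full records agree. Their total variation distance is thus at most $\sqrt{1/20}+o(1)\le1/2$. By (1), one trajectory has $|e_t|\ge d/2$ with probability at least $1/4$. Hence $E[e_t^2]\ge d^2/16\ge c(n^2r)^{2/3}$. ∎

Theorems 1 and 3 divide the churn rates into three regions as $n\to\infty$:

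- *Region 1: $r=O(n^{-1/2})$.* Fresh seeds achieve error $O(n)$, and the optimum is smaller by a polynomial factor.
- *Region 2: $r\gg n^{-1/2}$ and $r=O(1/\ln^2n)$.* Algorithm 1 achieves error $O(n)$, and no fresh-seed protocol does.
- *Region 3: $r\gg1/\ln^2n$.* No protocol achieves error $O(n)$.

**Table II. Order of the minimax mean square error**

| Churn per $n$ slots | Fresh-seed protocols | All protocols |
|---|---|---|
| $1$ | $n^{2/3}$ | $1$ |
| $\sqrt n$ | $n$ | $\sqrt n\ln^2n$ |
| $n/\ln^2n$ | $(n/\ln n)^{4/3}$ | $n$ |
| $n$ | $n^{4/3}$ | $n\ln^2n$ |

### D. Stability from an Arbitrary Initial Estimate

**Theorem 4.** Let $0<\gamma\le10^{-3}$. Fix a trajectory with $z_t\ge1$ for all $t$ and
$$|S_s\triangle S_{s'}|\le\sqrt\gamma\,\min\{z_s,z_{s'}\}\qquad\text{whenever }|s-s'|\le\gamma^{-1/2}.\tag{9}$$
For every $\hat z_0>0$, Algorithm 3 satisfies
$$E[(e_t/z_t)^2]\le C\gamma\ln^2(1/\gamma)\qquad\text{for all }t\ge\frac1\gamma+30\ln\frac1\gamma\,\Big|\ln\frac{\hat z_0}{z_1}\Big|.$$

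**Remark.** Condition (9) bounds the relative churn by about $\gamma$ per slot. The size may grow or shrink by arbitrarily large factors over time.

Put $\xi_i=a_i-\ln z_{3i}$. We first control this scale error by an exponential Lyapunov function, following the method of [16].

**Lemma 6.** If $i\ge10|\xi_1|\ln(1/\gamma)$, then
$$E\big[e^{2|\xi_{i+1}|}\mathbf 1\{|\xi_{i+1}|>3\}\big]\le41e^6\gamma.$$

*Proof.* Let $V_i=e^{|\xi_i|/\eta}=\gamma^{-|\xi_i|}$. Slot $3i$ is idle with conditional probability $\exp(-e^{-\xi_i})$.

If $|\xi_i|\ge2$, the update moves away from $\ln z_{3i}$ with probability at most $e^{-2}$. In conditional mean it multiplies $V_i$ by at most $e^{-2}e+(1-e^{-2})e^{-1}<0.69$. By (9), $|\ln z_{3i+3}-\ln z_{3i}|\le\sqrt\gamma$. The movement of the population therefore contributes a further factor of at most $e^{\sqrt\gamma\ln(1/\gamma)}<1.25$.

If $|\xi_i|<2$, then $V_{i+1}\le1.25e\gamma^{-2}$. In both cases
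$$E[V_{i+1}\mid\xi_i]\le0.9V_i+4\gamma^{-2}.$$
For the stated $i$, this gives $E[V_{i+1}]\le0.9^iV_1+40\gamma^{-2}\le41\gamma^{-2}$. Finally, $e^{2x}\le e^6\gamma^3\gamma^{-x}$ for $x>3$. ∎

*Proof of Theorem 4.* By (5) applied to $200\gamma$,
$$(200\gamma)^{-1/2}\le\tau\le\tfrac13\gamma^{-1/2},\qquad1/(200\gamma)\le T\le0.06/\gamma.$$
Let copy $m$ supply $\hat z_t$, and write $\xi=\xi_{mT+1}$. We have $mT\ge t/3-2T$ and $|\xi_1|\le|\ln(\hat z_0/z_1)|+\sqrt\gamma$. The assumption on $t$ therefore makes Lemma 6 applicable with $i=mT$.

By chaining (9), $\ln z_s$ varies over $3mT<s\le3(m+2)T+2$ by at most $2\gamma(6T+2)+\sqrt\gamma<1$. On this interval the parameter $n$ of copy $m$ satisfies
$$e^{\xi+3}z_s\le n\le e^{|\xi|+6}z_s.\tag{10}$$

Condition on $\xi$, which is independent of the seeds of this copy. If $|\xi|\le3$, then $z_s\le n\le e^9z_s$ throughout the interval. Since $3\tau\le\gamma^{-1/2}$, Theorem 2 applies to the slots of the copy with $w=v=n\sqrt\gamma$. It bounds the root mean square error by $O(Jn\sqrt\gamma)$ at the first slot $t'\ge t$ in the copy's residue class. As $t'\le t+2$, replacing $z_{t'}$ by $z_t$ adds at most $n\sqrt\gamma$. This case contributes $O(\gamma J^2)$ to $E[(e_t/z_t)^2]$.

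If $|\xi|>3$, then $0\le\hat z_t\le n$ and (10) give $|e_t|/z_t\le e^{|\xi|+6}$. By Lemma 6, this case contributes $O(\gamma)$. Since $J=O(\ln(1/\gamma))$, the theorem follows. ∎

## VIII. Conclusion

We have determined, up to absolute constants and throughout the range (2), the minimax error of tracking a tag population with bounded churn. Among the fresh-seed protocols of Definition 2, the $\sqrt n$ drift limit in the EKF guarantee cannot be lifted by better filtering. Replaying seeds at geometric lags lifts it to the optimal order $n/\ln^2n$ when the churn is bounded. Open problems include the sharp constant, optimal adaptation to an unknown churn rate, noisy slots, and populations that react to the reader's output.
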